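# On the maximum of the Gaussian process related to kernel density estimation

Claude

*Autonomous unpublished manuscript*

A short proof is given of Silverman's limit in probability for the maximum of the Gaussian process which has the covariance of a kernel density estimator in $d$ dimensions. His hypotheses are retained: the density is uniformly continuous, the kernel is integrable and satisfies a logarithmic continuity condition, and the sample functions are continuous. No inequality for Gaussian processes is quoted; the normal distribution enters through its one-dimensional tail. The interval over which the maximum is taken may be unbounded. The same argument gives his weak and strong upper bounds over varying intervals. The strong bound as originally printed can fail for very thin intervals; it is obtained when their volumes are bounded away from zero, or their sides are at least of the order of the window width.

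## 1. Introduction and summary of results

Let $f$ be a uniformly continuous probability density on $\mathbb R^d$. Let $\delta$ be a real function on $\mathbb R^d$, not identically zero, such that

- (i) $\delta$ is uniformly continuous, with modulus of continuity $w_\delta$;
- (ii) $\int|\delta|<\infty$;
- (iii) $\int_0^1\{\log(1/u)\}^{1/2}\,d\gamma(u)<\infty$, where $\gamma=w_\delta^{1/2}$.

Integrals with no stated range are over $\mathbb R^d$. We call these assumptions on $f$ and $\delta$ *conditions* (1). They are those of Silverman [8], who also asks that $\delta$ be bounded and vanish at infinity; both properties follow from (i) and (ii).

Let the window widths $h=h(n)\in(0,1)$ tend to zero, and let $\xi$ be a random vector with density $f$. For each $n$, let $\rho=\rho_n$ be a centred Gaussian process on $\mathbb R^d$ with continuous sample functions and

$$\operatorname{cov}\{\rho(x),\rho(y)\}=h^{-2d}\operatorname{cov}\left\{\delta\left(\frac{x-\xi}{h}\right),\ \delta\left(\frac{y-\xi}{h}\right)\right\}.\tag{2}$$

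This is $n$ times the covariance of the kernel estimate of $f$ from $n$ independent observations. Nothing is assumed about the dependence between the different $\rho_n$.

Silverman [8] found the first-order behaviour of the maximum of $\rho$. He bounded it below by a second-moment calculation of Cramér and Leadbetter [3], and above by combining exceedance measures with Garsia's theorem [6] on moduli of continuity. For the estimator itself, under other assumptions on the kernel and the window width, exact rates were later obtained by Stute [10] on compact intervals. Deheuvels [4] and Giné and Guillou [7] obtained them on the whole space; see also Silverman [9].

The standard treatment of $\rho$ today would cover the interval by small cubes, apply Dudley's entropy bound and the Borell–Tsirelson–Ibragimov–Sudakov inequality on each cube, and use Slepian's comparison theorem for the lower bound. These tools are presented in [1]. The proof below uses none of them, nor the results taken from [3] and [6]. The upper bound comes from one telescoping identity and one expectation, with no covering of the interval and no separate estimate of a modulus of continuity. The lower bound comes from independent normal variables and a remainder of small variance.

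The ingredients have precedents. Controlling a supremum by integrals of increments is the method of Garsia [6] and Talagrand [11]. The closest argument known to me is that of Bednorz [2], who telescopes local averages and bounds each term by a constant plus an integral. Doubly exponential scales go back to Fernique [5], and the use of independent blocks for lower bounds is classical. What is offered here is their arrangement. Each term of the telescoping series comes from a process of the same form as $\rho$, so that a single variance inequality handles every term, preserves the exact constant, and allows integration over the whole space.

Write
$$\rho^*=\{h^{-d}\log(1/h)\}^{-1/2}\rho .$$
Intervals are understood to have non-empty interior. The principal result is as follows.

**THEOREM A.** *Under conditions* (1), *let $I$ be a $d$-dimensional interval, bounded or not. Then, as $n\to\infty$,*

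$$\sup_I\rho^*\xrightarrow{p}\Big\{2d\,\sup_I f\int\delta^2\Big\}^{1/2}\qquad\text{and}\qquad\inf_I\rho^*\xrightarrow{p}-\Big\{2d\,\sup_I f\int\delta^2\Big\}^{1/2}.$$

For a non-empty set $S\subset\mathbb R^d$, let $S^h$ be the set of points at distance less than $h$ from $S$, and put
$$\lambda(S)=\min\{1,\operatorname{Leb}(S^h)\}.$$
This quantity lies between a constant multiple of $h^d$ and $1$.

**THEOREM B.** *Under conditions* (1), *let $I_n$ be non-empty subsets of $\mathbb R^d$. Put $M_1=\sup_{\bigcup I_n}f$ and*
$$\epsilon_0=\inf\{\epsilon\in\mathbb R: h^\epsilon\lambda(I_n)\to0\},$$
*so that $-d\le\epsilon_0\le0$. Then*

$$p\limsup_{n\to\infty}\ \sup_{I_n}|\rho^*|\le\Big\{2(d+\epsilon_0)M_1\int\delta^2\Big\}^{1/2}.$$

Here $p\limsup V_n\le c$ means that $\operatorname{pr}(V_n>b)\to0$ for every $b>c$.

**THEOREM C.** *In the setting of Theorem B, suppose that $\sum_n h^\epsilon\lambda(I_n)<\infty$ for some real $\epsilon$, and let $\epsilon_1$ be the infimum of such $\epsilon$. Then*

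$$\limsup_{n\to\infty}\ \sup_{I_n}|\rho^*|\le\Big\{2(d+\epsilon_1)M_1\int\delta^2\Big\}^{1/2}\quad\text{a.s.}$$

*Note.* In [8], Theorem A is stated for bounded $I$. Theorems B and C are stated there for intervals, with $l(n)=\operatorname{Leb}(I_n)$ in place of $\lambda(I_n)$, and the exponents are treated as non-negative. Since our $\epsilon_0$ is at most zero, Theorem B contains the original for every sequence of intervals.

Theorem C contains the original whenever $\lambda(I_n)=O\{l(n)\}$. This holds if $\inf l(n)>0$, and so for increasing intervals. It also holds if every side of $I_n$ is at least a fixed multiple of $h$, a property used tacitly at formula (21) of [8].

Some such proviso is necessary. Take $d=1$, $f(0)>0$, $I_n=[0,n^{-2}]$ and $h=1/\log(n+2)$, and let the $\rho_n$ be independent. Then $\sum h^\epsilon l(n)$ converges for every $\epsilon$. However, the variance of $h^{1/2}\rho_n(0)$ tends to $f(0)\int\delta^2>0$. By the second Borel–Cantelli lemma, this variable almost surely exceeds a fixed positive multiple of $(\log n)^{1/2}$ infinitely often. As $\log(1/h)\sim\log\log n$, it follows that $\limsup\rho_n^*(0)=\infty$ a.s.

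## 2. Proofs of Theorems

Set
$$X=h^{d/2}\rho,\qquad L=\log(1/h),\qquad M_0=\sup f,$$
so that $\rho^*=L^{-1/2}X$. The number $M_0$ is finite because $f$ is integrable and uniformly continuous. With $\Phi$ and $\phi$ the standard normal distribution and density functions, we shall use the elementary bounds

$$\phi(z+1)\le1-\Phi(z)\le e^{-z^2/2}\qquad(z\ge0).\tag{3}$$

We begin with the consequences of conditions (1) that will be required.

**LEMMA 1.** *Let $Y(x)=\sum_i c_iX(x+hy_i)$ be a finite linear combination of translates of $X$, and put $g(s)=\sum_i c_i\delta(s+y_i)$. Then*

$$\operatorname{var}Y(x)\le\int g(s)^2f(x-hs)\,ds\le M_0\int g^2\qquad\text{and}\qquad\int\operatorname{var}Y(x)\,dx\le\int g^2.\tag{4}$$

*Also*

$$\sum_{j\ge0}2^{j/2}\gamma(k^{-2^j})\to0\qquad\text{as }k\to\infty.\tag{5}$$

*Proof.* By (2), $\operatorname{var}Y(x)=h^{-d}\operatorname{var}g\{(x-\xi)/h\}$. Bounding the variance by the second moment and changing the variable gives the first inequality. The other two follow from $f\le M_0$ and $\int f=1$.

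For (5), write $\gamma(v)=\int_0^v d\gamma(u)$ and interchange sum and integral. The indices with $u\le k^{-2^j}$ are those with $2^j\le\log(1/u)/\log k$. Summing the geometric series over these indices bounds the left side of (5) by
$$4(\log k)^{-1/2}\int_0^1\{\log(1/u)\}^{1/2}\,d\gamma(u).\qquad\blacksquare$$

The lower bound is treated first.

**PROPOSITION 1.** *Let $I$ be a non-empty open set, let $M=\sup_I f$, and suppose that $0<b<(2dM\int\delta^2)^{1/2}$. Then*
$$\operatorname{pr}\Big(\sup_I X\le bL^{1/2}\Big)\to0.$$

*Proof.* Choose $b'>b$ and $m\in(0,M)$ such that
$$\beta=\frac{b'^2}{2m\int\delta^2}<d.$$
Choose a cube in $I$, of side $c$ say, on which $f\ge m$. For small $h$, divide it into $N=\lfloor1/(hL)\rfloor^d=h^{-d+o(1)}$ equal cubes $C_i$, with centres $x_i$. Put

$$\psi_i(t)=h^{-d/2}\delta\{(x_i-t)/h\},\qquad\mu_i=\int\psi_if,\qquad\tau=\int_{\|s\|\ge cL/2}\delta(s)^2\,ds.$$

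Then $\tau\to0$ and $|\mu_i|\le M_0h^{d/2}\int|\delta|$. Also $\int\psi_i^2=\int\delta^2$, and at most $\tau$ of this integral comes from outside $C_i$, because $C_i$ has side at least $chL$.

Let $(G_i,R_i)_{i\le N}$ be a centred normal vector whose covariances are the inner products in $L^2(f\,dt)$ of the corresponding functions
$$\psi_i1_{C_i},\qquad \psi_i1_{C_i^c}-\mu_i.$$
These two functions add up to $\psi_i-\mu_i$. Hence, by (2), the vectors $(G_i+R_i)$ and $(X(x_i))$ have the same distribution. The $G_i$ are independent, since the cubes do not overlap. Moreover

$$\operatorname{var}G_i\ge m\Big(\int\delta^2-\tau\Big),\qquad\operatorname{var}R_i\le v:=\Big\{(M_0\tau)^{1/2}+M_0h^{d/2}\int|\delta|\Big\}^2\to0.$$

By (3), $\operatorname{pr}(G_i>b'L^{1/2})\ge h^{\beta+o(1)}$ uniformly in $i$. Therefore

$$\begin{aligned}\operatorname{pr}\Big(\sup_IX\le bL^{1/2}\Big)&\le\operatorname{pr}\Big(\max_iG_i\le b'L^{1/2}\Big)+\sum_i\operatorname{pr}\{R_i<-(b'-b)L^{1/2}\}\\&\le\exp\{-h^{\beta-d+o(1)}\}+Nh^{(b'-b)^2/(2v)}.\end{aligned}$$

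The first term tends to zero because $\beta<d$, and the second because $v\to0$. $\blacksquare$

The upper bound uses the following estimate, in which $z_+=\max(z,0)$. The factor $\operatorname{var}Y$ on its right side is what permits integration over unbounded sets.

**LEMMA 2.** *If $Y$ is a centred normal variable with $\operatorname{var}Y\le\sigma^2$, where $\sigma>0$, then for $a>0$*

$$\mathbb E(|Y|-a)_+\le\frac{2\operatorname{var}Y}{a}\,e^{-a^2/(2\sigma^2)}.$$

*Proof.* We may suppose that $v=\operatorname{var}Y>0$. By (3),
$$\mathbb E(|Y|-a)_+=\int_a^\infty\operatorname{pr}(|Y|>z)\,dz\le2\int_a^\infty\frac za\,e^{-z^2/(2v)}\,dz=\frac{2v}{a}e^{-a^2/(2v)}.\qquad\blacksquare$$

**PROPOSITION 2.** *Let $M\ge0$, $\theta>0$ and $b>(2\theta M\int\delta^2)^{1/2}$. There are positive constants $K$ and $h_0$ such that, for $h<h_0$ and every non-empty set $S$ on which $f\le M$,*

$$\operatorname{pr}\Big(\sup_S|X|>bL^{1/2}\Big)\le K\lambda(S)\,h^{\theta-d}.\tag{6}$$

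*Proof.* Take $\sigma_0$ with $(M\int\delta^2)^{1/2}<\sigma_0<b(2\theta)^{-1/2}$. For an integer $k\ge2$, put
$$u_j=k^{-2^j}\quad(j\ge0),\qquad\sigma_j=\Big(2M_0\int|\delta|\Big)^{1/2}\gamma(u_{j-1})\quad(j\ge1).$$
The $\sigma_j$ are positive, since $\delta$ is not constant. By (5), we can fix $k$ so large that
$$b'=(2\theta)^{1/2}\sum_{j\ge0}2^{j/2}\sigma_j<b.$$
None of the constants or smallness conditions on $h$ below depends on $S$ or $j$.

*The telescoping identity.* Let $Q_j=[0,hu_jd^{-1/2})^d$, a cube of diameter $hu_j$, and let $A_jF(x)$ be the mean of a function $F$ over $x+Q_j$. For $j\ge1$ the ratio $u_{j-1}/u_j$ is an integer. So $Q_{j-1}$ is a disjoint union of translates $hy+Q_j$, where $y$ runs through a finite set $T_j$ and $\|y\|\le u_{j-1}$. Define

$$Y_0=X,\qquad Y_j(x)=X(x)-\frac1{\#T_j}\sum_{y\in T_j}X(x+hy)\quad(j\ge1).$$

Then $A_jY_j=A_jX-A_{j-1}X$ for $j\ge1$. Since $X$ is continuous, $A_jX\to X$ at every point, and hence

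$$X=\sum_{j\ge0}A_jY_j.\tag{7}$$

Put $a_j=2^{j/2}\sigma_j(2\theta L)^{1/2}$, so that $\sum a_j=b'L^{1/2}$. If $x\in S$, then $x+Q_j\subset S^h$. Inserting $|Y_j|\le a_j+(|Y_j|-a_j)_+$ in (7) gives

$$\sup_S|X|\le b'L^{1/2}+Z,\qquad\text{where}\quad Z=\sum_{j\ge0}\frac1{\operatorname{Leb}(Q_j)}\int_{S^h}(|Y_j(x)|-a_j)_+\,dx.\tag{8}$$

*The variances.* We claim that, for small $h$ and all $j\ge0$,

$$\operatorname{var}Y_j\le\sigma_j^2\ \text{ on }S^h,\qquad\int_{S^h}\operatorname{var}Y_j(x)\,dx\le K_1\lambda(S)\,\sigma_j^2.\tag{9}$$

Let $g_j$ be the function associated with $Y_j$ in Lemma 1. For $j\ge1$ we have $|g_j|\le w_\delta(u_{j-1})$ and $\int|g_j|\le2\int|\delta|$. Thus $\int g_j^2\le\sigma_j^2/M_0$, and (4) gives $\operatorname{var}Y_j\le\sigma_j^2$.

For $j=0$ we have $g_0=\delta$. If $w_f$ is the modulus of continuity of $f$, then (4) gives, for $x\in S^h$,
$$\operatorname{var}Y_0(x)\le\int\delta(s)^2\{M+w_f(h+h\|s\|)\}\,ds.$$
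By dominated convergence the right side tends to $M\int\delta^2<\sigma_0^2$. This proves the first part of (9).

The integral in (9) is now at most $\sigma_j^2\operatorname{Leb}(S^h)$, and by (4) it is also at most $\int g_j^2$. The second part follows, with $K_1=\max(1,\,M_0^{-1},\,\sigma_0^{-2}\int\delta^2)$.

*The expectation of $Z$.* We have
$$e^{-a_j^2/(2\sigma_j^2)}=h^{\theta2^j},\qquad\operatorname{Leb}(Q_j)=d^{-d/2}h^dk^{-d2^j}.$$
The $\sigma_j$ are bounded, so $\sigma_j^2/a_j\le1$ for all $j$ when $h$ is small. Lemma 2 and (9) therefore yield

$$\mathbb EZ\le2K_1d^{d/2}\lambda(S)\,h^{-d}\sum_{j\ge0}(k^dh^\theta)^{2^j}\le4K_1d^{d/2}k^d\,\lambda(S)\,h^{\theta-d},$$

provided that $k^dh^\theta\le\frac12$. Finally, once $(b-b')L^{1/2}\ge1$, (8) and Markov's inequality bound the probability in (6) by $\operatorname{pr}(Z>1)\le\mathbb EZ$. $\blacksquare$

*Proofs of Theorems B and C.* Let $\epsilon>\epsilon_0$ and $b>\{2(d+\epsilon)M_1\int\delta^2\}^{1/2}$. Proposition 2, with $\theta=d+\epsilon>0$, gives for all large $n$
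$$\operatorname{pr}\Big(\sup_{I_n}|\rho^*|>b\Big)\le Kh^\epsilon\lambda(I_n).$$
The right side tends to zero, which proves Theorem B. If $\epsilon>\epsilon_1$ (note that $\epsilon_1\ge\epsilon_0$), the right side is summable. Theorem C follows from the first Borel–Cantelli lemma, on letting $b$ decrease along a sequence to the stated bound. $\blacksquare$

*Proof of Theorem A.* Let $M=\sup_If$. Theorem B with $I_n=I$ gives
$$p\limsup\ \sup_I|\rho^*|\le\Big(2dM\int\delta^2\Big)^{1/2},$$
which is all that is needed if $M=0$. If $M>0$, apply Proposition 1 to the interior of $I$, on which $f$ has the same supremum, to obtain the matching lower bound for $\sup_I\rho^*$. The assertion about the infimum follows because $\rho$ and $-\rho$ have the same distribution. $\blacksquare$
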